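\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{prop}[definition]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\title{Near-Feasible Stable Matchings:\\ The Price of Approximate Strategyproofness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the non-bipartite, many-to-many {\sc Stable Fixtures} problem, one extra unit of capacity per agent guarantees a stable matching. We ask how much extra capacity is needed if truthful reporting must also be approximately optimal for every agent, in every instance. We assume that an agent of capacity $c$ values only its best $c$ partners, with utilities in $[0,1]$.

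For all $\alpha,\eps\in(0,1]$, we give a randomised polynomial-time mechanism for $n$ agents under which nobody gains more than $\eps$ in expectation by misreporting preferences or capacity. Its output is always stable for modified capacities in which each $c$ is raised to at most $(1+\alpha)c+(\eps^{-1}\log 2n)^{O(1)}/\alpha$. For fixed $\eps<1$ this trade-off is optimal up to polylogarithmic factors: with incomplete lists and $n\geq\alpha^{-O(1)}$, every mechanism needs an additive term $\Omega(\alpha^{-1}/\log^2(2/\alpha))$. The trade-off is specific to non-bipartite markets. In bipartite markets, $\lceil 1/\eps\rceil-1$ extra units suffice, whatever the capacities.
\end{abstract}

\section{Introduction}

A matching is \emph{stable} if no two agents would rather be with each other than keep what they were assigned. Stable matchings always exist in bipartite markets \cite{GS}. They need not exist in the {\sc Stable Fixtures} problem ({\sc sf}) \cite{IS}, where any two agents may be matched and each agent has a capacity. One remedy is \emph{near-feasibility} \cite{NV}: the clearinghouse adjusts capacities slightly and returns a matching that is stable for the adjusted values. In {\sc sf}, one unit per agent is enough \cite{Cs,GM}.

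Glitzner \cite{G} recently studied the incentives that these adjustments create. That work shows that small upward modifications can minimise the agents' incentives to deviate once the matching is announced. It takes the reports to be truthful, pointing to Roth's theorem that no stable mechanism is strategyproof \cite{R}. Roth's theorem, however, concerns exact capacities. A clearinghouse that may modify capacities might also use this freedom to remove the incentive to misreport. We determine, up to polylogarithmic factors, how much freedom it needs to do so approximately.

\subsection{Contributions and Structure}

Call a mechanism \emph{$(\alpha,\beta)$-near-feasible} if its output is always stable for some capacities $c'$ with $c_u\leq c'_u\leq(1+\alpha)c_u+\beta$. Call it \emph{$\eps$-strategyproof} if no agent $u$, valuing only its best $c_u$ partners on a scale from $0$ to $1$, can gain more than $\eps$ in expectation by lying. Section~\ref{sec:back} gives formal definitions. Our results are as follows.

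\begin{enumerate}
\item For all $\alpha,\eps\in(0,1]$, {\sc sf} has a polynomial-time $\eps$-strategyproof $(\alpha,\beta)$-near-feasible mechanism with $\alpha\beta=(\eps^{-1}\log 2n)^{O(1)}$ (Section~\ref{sec:upper}). Preferences and capacities are arbitrary.
\item For fixed $\eps<1$ and $\beta\geq1$, every such mechanism has $\alpha\beta=\Omega(1/\log^2 2\beta)$, provided that $n$ is at least a fixed polynomial in $\beta$ and lists may be incomplete (Section~\ref{sec:lower}). This holds regardless of running time.
\item In bipartite markets, one can take $\alpha=0$. With $k$ extra units per agent, the smallest $\eps$ achievable for all market sizes is exactly $1/(k+1)$ (Section~\ref{sec:bip}).
\end{enumerate}

The first two are our main results, and the third shows what the absence of a bipartition costs. Section~\ref{sec:conc} discusses limitations and open problems.

\section{Background}\label{sec:back}

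\begin{definition}[{\sc sf} Instance, Stable Matching]
An instance has a set $A$ of $n$ agents. Each agent $u$ has a capacity $c_u\in\{1,\dots,n-1\}$ and a strictly ordered, possibly incomplete, list of acceptable agents. A \emph{matching} $M$ is a set of mutually acceptable pairs in which each $u$ has a set $M(u)$ of at most $c_u$ partners. Agent $u$ is \emph{full} if $|M(u)|=c_u$. A mutually acceptable pair outside $M$ \emph{blocks} if each of its members either is not full or prefers the other to some partner. The matching is \emph{stable} if no pair blocks.
\end{definition}

Modified capacities may exceed $n-1$, which has no effect. A \emph{mechanism} maps reported lists and capacities to a random set of pairs. It is $(\alpha,\beta)$-near-feasible if, with probability one, this set is a stable matching for some $c'$ with $c_u\leq c'_u\leq(1+\alpha)c_u+\beta$ for all $u$. In the terminology of \cite{G}, agent $u$ then has at most $\alpha c_u+\beta$ \emph{blocking entries}, all of them excess partners. As in that paper, agents have no use for such partners.

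\begin{definition}[$\eps$-Strategyproofness]
A \emph{utility} for $v$ is a function $\varphi:2^A\to[0,1]$ that is monotone under inclusion and depends only on the $c_v$ best acceptable members of its argument (all of them, if there are fewer). A mechanism is \emph{$\eps$-strategyproof} if, for every instance, every agent $v$ and every utility $\varphi$ for $v$, no change to $v$'s reported list and capacity raises $\E\,\varphi(M(v))$ by more than $\eps$.
\end{definition}

We describe matchings by \emph{cutoffs}, as in \cite{AL}. Under a vector $t$, agent $u$ \emph{accepts} the first $t_u$ entries of its list. An \emph{offer} to $u$ is an agent on $u$'s list who accepts $u$. Let $o_u(t,r)$ count the offers among the first $r$ entries of that list. Let $G(t)$ be the graph of pairs who accept each other, with degrees $d_u(t)=o_u(t,t_u)$. Every stable matching equals $G(t)$, where $t_u$ is the position of $u$'s worst partner if $u$ is full, and the length of its list otherwise. We identify an interval of positions in a list with the agents who occupy it.

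We use one earlier result as a subroutine. For solvable instances it follows from \cite{IS}.

\begin{theorem}[Algorithm {\tt NearFeasible$_+$} \cite{G,GM}]\label{thm:known}
Given an {\sc sf} instance with complete lists, one can compute in deterministic polynomial time capacities $c'_u\in\{c_u,c_u+1\}$ and a matching that is stable for $c'$.
\end{theorem}

\subsection{Motivating Example}

Four researchers each seek one collaborator. Their lists are
\[
a_1: b_1\,b_2,\qquad a_2: b_2\,b_1,\qquad b_1: a_2\,a_1,\qquad b_2: a_1\,a_2 .
\]
There are two stable matchings. One gives $a_1$ a second choice, and the other gives $b_1$ a second choice. Either agent can secure a first choice by listing nobody else. All of these instances are solvable, so a mechanism that minimises capacity modifications makes none, and one of the two agents can gain at least $1/2$. To discourage lying, a mechanism must sometimes modify capacities even though a stable matching exists.

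\subsection{Related Work}

Stable mechanisms can be manipulated through preferences \cite{R} and through capacities \cite{So}, and Gokhale et al.\ \cite{Go} compare the two. Manipulation is rarely profitable in several models of large random bipartite markets \cite{IM,KP,AKL}. Other notions of a large market are studied in \cite{AB,N}.

The closest earlier work is by Kannan, Morgenstern, Roth and Wu \cite{K}, who also allow worst-case preferences. In many-to-one markets with $m$ schools, they use differential privacy to compute approximately stable, approximately school-optimal matchings. Their mechanism is $\eps$-truthful for students and may withhold about $\eps^{-1}\sqrt m\,\mathrm{polylog}(n)$ seats per school. Our guarantee covers every agent, needs no bipartition, and depends only polylogarithmically on the size of the market. On the other hand, we modify every agent's capacity and do not seek optimality for one side.

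We borrow several ideas. Setting terms from a random sample of participants comes from auction design \cite{GHW,BV}. Our analysis uses sample compression \cite{LW}, Maurey's sampling argument \cite{P} and chaining \cite{D}. Our counts of gained and lost pairs are versions of the argument behind the Rural Hospitals theorem \cite{GSo}. The lower bound simulates a circuit by a matching instance, as in \cite{Su,F}. The circuit performs a reconstruction attack in the spirit of Dinur and Nissim \cite{DN}.

\section{A Sampling Mechanism}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For all $\alpha,\eps\in(0,1]$, there is a randomised polynomial-time mechanism for {\sc sf} with $n$ agents that is $\eps$-strategyproof and $(\alpha,\beta)$-near-feasible, where $\beta=(\eps^{-1}\log_2 2n)^{O(1)}/\alpha$.
\end{theorem}

The mechanism repeatedly solves the market on a small random sample and lets all other agents respond to the sample's offers. An agent who is never sampled has no influence on the offers it receives. The difficulty is overfitting. The cutoffs are chosen after the sample is seen, so they might balance the sample without balancing the market. We show that each stage nevertheless halves the total imbalance.

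\subsection{The Mechanism}

We first turn Theorem~\ref{thm:known} into a procedure that moves a cutoff only when a degree bound forces it to move. A \emph{leaf} of $u$ is an auxiliary agent that lists only $u$ and always has cutoff $1$. All other agents are \emph{real}.

\begin{lemma}[Repair]\label{lem:repair}
Suppose that each real agent $u$ has a cutoff $t_u$ and integers $1\leq l_u\leq h_u$, and lists at least $h_u+1$ of its own leaves. In polynomial time, one can find cutoffs $s$ such that every real $u$ satisfies
\[
l_u\leq d_u(s)\leq h_u+1,\qquad s_u>t_u\Rightarrow d_u(s)\leq l_u+1,\qquad s_u<t_u\Rightarrow d_u(s)\geq h_u .
\]
\end{lemma}
\begin{proof}
Insert $h_u-l_u$ new leaves, called \emph{fillers}, directly after position $t_u$. Give $u$ capacity $h_u$ and all leaves capacity $1$. Complete all lists by appending the missing agents, and apply Theorem~\ref{thm:known}. Each real $u$ is full and has no appended partner, since otherwise it would block with one of its leaves.

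Let $s_u=t_u$ if $u$'s worst partner is a filler, and let $s_u$ be that partner's original position otherwise. By stability, deleting the fillers and all pairs of two leaves gives exactly $G(s)$. If $s_u>t_u$, then $u$ was matched to all its fillers. If $s_u<t_u$, it was matched to none. The bounds follow.
\end{proof}

\paragraph{Parameters.}
Let $K_0$ and $m$ be large absolute constants. Let $\Lambda$ be the least power of two that is at least $K_0\eps^{-1}\log_2 2n$, and let $\delta$ be the largest power of two that is at most $\alpha/(32\Lambda)$. Put
\[
p=\Lambda^{-2},\qquad P=2p-p^2,\qquad \theta=\Lambda^{-m},\qquad C_{\min}=\theta^{-3}\delta^{-2},\qquad \beta=8\Lambda\theta^{-3}/\delta .
\]
If $\beta\geq n$, match all mutually acceptable pairs, which is exactly strategyproof. So assume that $\beta<n$.

For a real agent $u$, let $C_u$ be the least power of two that is at least $\max(2c_u,C_{\min})$. Put $\kappa_u=\delta C_u$ and $b_u=c_u+4\Lambda\kappa_u$. Then
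\begin{equation}\label{eq:par}
8\Lambda\kappa_u\leq\min(\alpha c_u+\beta,\ C_u/4),\qquad \delta\kappa_u\geq\theta^{-3}.
\end{equation}
Append $2C_u$ leaves to $u$'s list. For a leaf $w$, put $C_w=C_{\min}$, $\kappa_w=\delta C_{\min}$ and $b_w=0$. There are now $O(n^3)$ agents.

A \emph{sample of rate $q$} contains each agent, including each leaf, independently with probability $q$. For such a sample $X$, define $o^X_u$ and $d^X_u$ like $o_u$ and $d_u$, but count only members of $X$ and divide by $q$.

\paragraph{Stages.}
Start with $t_u=0$ for all real $u$. For $i=0,\dots,\Lambda-1$, put
\[
L_u=b_u-(3i+2)\kappa_u,\qquad U_u=b_u+(3i+2)\kappa_u,
\]
and perform the following steps.
\begin{enumerate}
\item \emph{Sample.} Draw fresh independent samples $T$ and $S$ of rates $P$ and $p$.
\item \emph{Repair.} Apply Lemma~\ref{lem:repair} to the real agents in $T$ and their leaves in $T$, with $l_u=\lceil PL_u\rceil$ and $h_u=\lceil PU_u\rceil$. Positions refer to the full lists. This gives cutoffs $s$ on $T$. If there are too few leaves, put $s=t$.
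\item \emph{Extend.} Put $\tau=s$ on $T$. For real $u\notin T$, let $\tau_u$ be the position $r$ nearest to $t_u$ with $o_u^T(s,r)\in[L_u,U_u]$, or $t_u$ if there is none.
\item \emph{Trim.} For real $u$, the new cutoff $t'_u$ is the largest $r\leq\tau_u$ with $o^S_u(\tau,r)\leq U_u+\kappa_u$.
\end{enumerate}

The run \emph{succeeds} if the final cutoffs satisfy $c_u\leq d_u\leq c_u+8\Lambda\kappa_u$ for all real $u$. If it does not, replace the cutoffs by those that Lemma~\ref{lem:repair} gives on the whole instance with $l_u=h_u=c_u$. In either case, output the graph of mutual acceptances with the leaves deleted.

Call $t$ \emph{admissible} for a stage if $d_u(t)\leq U_u-\kappa_u$ for all $u$. Its \emph{deficit} for that stage is $D=\sum_u e_u$, where $e_u=(L_u+\kappa_u-d_u(t))^+$.

\begin{lemma}[Halving]\label{lem:half}
Let $t$ be admissible for stage $i$, with deficit $D$. With probability at least $1-2p$, the vector $t'$ is admissible for stage $i+1$, with deficit at most $D/2$.
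\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, given Lemma~\ref{lem:half}]
Let $c'_u$ be $u$'s final degree, leaves included. In a mutually acceptable unmatched pair, one agent does not accept the other. That agent accepts none of its leaves, so it has $c'_u$ real partners, all better than the other agent. The output is therefore stable for $c'$, and it is $(\alpha,\beta)$-near-feasible by \eqref{eq:par}.

The initial vector is admissible with deficit below $2^\Lambda$, and deficits are integers. Hence, on any reports, the run succeeds with probability at least $1-2/\Lambda$.

Run the mechanism with the same coins on $v$'s true report and on a false one. With probability at least $1-3/\Lambda$, agent $v$ lies in no sample. Each update of a cutoff uses only its owner's report and cutoff, and those of sampled agents. By induction, all agents other than $v$ then have the same cutoffs in both runs.

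Suppose that both runs also succeed. Then the same set $O$ of real agents accepts $v$ in both. The false report yields a subset of $O$. The true report yields the best $c_v$ acceptable members of $O$, and so has utility $\varphi(O)$. The expected gain is at most $7/\Lambda\leq\eps$.
\end{proof}

\subsection{A Uniform Sampling Lemma}

Write $X\lesssim Y$ if $X\leq\Lambda^aY$ for an absolute constant $a$ that does not depend on $m$. We choose $m$ last, so that a factor $\theta$ outweighs all such losses.

A \emph{window system} $I$ assigns to each agent $w$ a possibly empty interval $I_w$ of its list. A \emph{test} $B$ is a set of pairs $(u,J)$, where $J$ is an interval of $u$'s list. Given both, put
\[
a_w=|\{(u,J)\in B: u\in I_w,\ w\in J\}|.
\]

\begin{lemma}\label{lem:unif}
For each $\ell\geq0$, fix a family $\mathcal I_\ell$ of at most $e^{\Lambda(\ell+1)}$ window systems. Let $W$ be a sample of rate $p$, and put $\zeta_w=\mathbf 1[w\in W]/p-1$. With probability at least $1-e^{-\Lambda}$, the following hold for all $\ell$, all $I\in\mathcal I_\ell$, all tests $B$ and all integers $1\leq\eta\leq e^\Lambda$.
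\begin{enumerate}[label=(\roman*)]
\item $\sum_w\min(a_w,\eta)\leq\frac4p\sum_{w\in W}a_w+O(\Lambda^4)(|B|+\eta\ell)$.
\item If $0<x\leq1$ and the set $X$ contains every $w$ with $a_w>\eta$, then
\[
\Big|\sum_{w\notin X}\zeta_wa_w\Big|\lesssim x\sum_{w\notin X}a_w+\eta|X|+\frac{|B|+\eta\ell}{x}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For a fixed vector $g$ with entries in $[0,2\eta]$, Bernstein's inequality and the AM--GM inequality give, with probability at least $1-2e^{-h}$,
\begin{equation}\label{eq:bern}
\Big|\sum_w\zeta_wg_w\Big|\leq x\sum_wg_w+\frac{3\eta h}{px}\qquad\text{for all }x\in(0,1].
\end{equation}
Put $q=\min(1,\Lambda/\eta)$. For each $I\in\mathcal I_\ell$ and each nonempty test $B'$, with counts $a'_w$, apply \eqref{eq:bern} to $g_w=\min(a'_w/q,2\eta)$ with $h=8\Lambda(|B'|+\ell)$. There are at most $e^{\Lambda k}$ tests of size $k$. By a union bound, all these inequalities hold with probability at least $1-e^{-\Lambda}$. They are trivial for $B'=\varnothing$.

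Given $B$, form $B'$ by keeping each element with probability $q$, and average \eqref{eq:bern} over $B'$. With $\psi(a)=\E\min(\mathrm{Bin}(a,q)/q,2\eta)$, we obtain
\begin{equation}\label{eq:psi}
\Big|\sum_w\zeta_w\psi(a_w)\Big|\leq x\sum_w\psi(a_w)+O(\Lambda^4)\frac{|B|+\eta\ell}{x}.
\end{equation}
The function $\psi$ is nondecreasing, and $\psi(a)\leq\min(a,2\eta)$. For $a\leq\eta$, we have $\psi(a)=a$ if $q=1$, and otherwise
\[
a-\psi(a)\leq a\Pr[\mathrm{Bin}(a-1,q)\geq2\Lambda]\leq ae^{-\Lambda/3}.
\]
In particular $\psi(a)\geq\min(a,\eta)/2$, so \eqref{eq:psi} with $x=1/2$ gives (i).

For (ii), the agents in $X$ contribute $O(\eta|X|/p)$ to either side of \eqref{eq:psi}. Outside $X$, replacing $\psi(a_w)$ by $a_w$ costs at most $O(n^3)|B|e^{-\Lambda/3}/p\leq|B|$.
\end{proof}

\subsection{Proof of the Halving Lemma}

A \emph{class} consists of all agents with the same value of $C_u$. Within a class we drop the subscript $u$ from $C_u$, $\kappa_u$ and the quantities derived from them. Define $j^*$ by $2^{-j^*}=\theta\delta$. For each \emph{level} $0\leq j\leq j^*$, put
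\[
\eta_j=2^{-j}C,\qquad q_j=\Lambda^2C/\eta_j^2 .
\]
There are at most $\Lambda$ classes and at most $\Lambda$ levels. Moreover, $\eta_{j^*}=\theta\kappa\geq\theta^{-2}\geq2/p$ and $q_j\leq\Lambda^2\theta\leq p$.

For the analysis, give each agent an independent uniform label in $[0,1]$, and let $F_q$ be the set of agents with label at most $q$. Let $W$ be an independent sample of rate $p$. We realise $T$ as $W\cup F_p$. Conditional on $T$, the cutoffs $s$ and $\tau$ are fixed, and each of $W$ and $F_{q_j}$ is obtained by keeping members of $T$ independently. Write
\[
f_u(r)=o^T_u(s,r),\qquad g_{u,j}(r)=o_u^{F_{q_j}}(s,r).
\]

\paragraph{Step 0: Typical events.}
Say that an estimate is \emph{$\eta$-accurate} for a quantity if the two differ by at most $\eta$ after both are truncated at $4C$. Let $\eta\leq C$ and $q\geq\Lambda^2C/\eta^2$. If $Y$ is binomial with mean $qy$, Chernoff's bound shows that $Y/q$ is $\eta$-accurate for $y$, except with probability $2e^{-\Lambda^2/12}$. We may therefore assume the following for all $u$, $r$ and $j$.
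\begin{itemize}
\item The $T$-estimate and the $F_{q_{j^*}}$-estimate of $d_u(t)$ are $\theta\kappa$-accurate. So is the $T$-estimate of the number of $u$'s leaves, so neither default in the stage is used.
\item The estimate $g_{u,j}(r)$ is $\eta_j$-accurate for $f_u(r)$, and $o^W_u(s,r)$ is $\theta\kappa$-accurate for $f_u(r)$.
\item The estimate $o^S_u(\tau,r)$ is $\theta\kappa$-accurate for $o_u(\tau,r)$.
\end{itemize}
Let $Z=\{u\in T:s_u\neq t_u\}$, and for each class let $\ell_j=|Z\cap F_{q_j}|$. By Markov's inequality, with probability at least $1-p$ we have $\ell_j\lesssim q_j|Z|$ for all classes and levels.

A \emph{record} consists of an agent, a position and one of a constant number of tags. Below we compute sets and window systems from lists of records, using $O(\Lambda^2)$ rules. The rules depend only on the reports, on $t$ and on the labels, and we extend them arbitrarily to all lists. An object has \emph{complexity} at most $\ell$ if some rule produces it from at most $\ell$ records. There are at most $e^{\Lambda(\ell+1)}$ such objects, and this family does not depend on $W$.

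Conditioning on the labels, we may thus assume that Lemma~\ref{lem:unif} holds for these families. By Chernoff's bound and a union bound, we may also assume that every set $Y$ of complexity at most $\ell$, where $\ell\geq1$, satisfies
\begin{equation}\label{eq:sets}
|Y|\lesssim|Y\cap W|+\ell .
\end{equation}
The total probability excluded is at most $2p$, and the rest of the proof is deterministic. Note that the $\ell_j$ records $(w,s_w)$ with $w\in Z\cap F_{q_j}$ determine $g_{u,0},\dots,g_{u,j}$ for every $u$ in the class.

\paragraph{Step 1: Few agents move.}
Let $Z^+$ consist of the $u\in T$ with $d^T_u(s)\leq L_u+\kappa_u/2$, and let $Z^-$ consist of those with $d^T_u(s)\geq U_u-\kappa_u/2$. By Lemma~\ref{lem:repair}, $s_u>t_u$ implies $u\in Z^+$, and $s_u<t_u$ implies $u\in Z^-$.

Within $T$, every pair gained in passing from $t$ to $s$ has an end in $Z^+$, and every pair lost has an end in $Z^-$. Each pair therefore contributes nonnegatively to
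\[
\sum_{u\in Z^+}\big(d_u^T(s)-d_u^T(t)\big)+\sum_{u\in Z^-}\big(d_u^T(t)-d_u^T(s)\big).
\]
By admissibility and accuracy, each summand is at most $e_u-\kappa_u/4$. Hence
\begin{equation}\label{eq:inside}
\sum_{u\in Z^+\cup Z^-}\kappa_u\leq4D .
\end{equation}
With \eqref{eq:par}, this gives $|Z|\leq4\theta^3\delta D$. In every class it follows that
\begin{equation}\label{eq:ell}
\eta_j^2\ell_j\lesssim C|Z|\lesssim\theta^3\kappa D,\qquad\text{and so}\qquad \eta_j\ell_j\lesssim\theta^2D .
\end{equation}

Now let $Z^*=\{u:\tau_u\neq t_u\}$, which may include unsampled agents. Within a class, $Z^*$ is contained in
\[
Y=\{u: g_{u,j^*}(t_u)\notin[L_u+\kappa/4,\ U_u-\kappa/4]\},
\]
and $Y\cap T\subseteq Z^+\cup Z^-$. The set $Y$ has complexity at most $\ell_{j^*}$. If $\ell_{j^*}\geq1$, then \eqref{eq:sets}--\eqref{eq:ell} give $\kappa|Y|\lesssim D$. If $\ell_{j^*}=0$, then $g_{u,j^*}(t_u)$ is the $F_{q_{j^*}}$-estimate of $d_u(t)$. In that case each $u\in Y$ has $e_u\geq\kappa/2$, and the same bound holds. Thus
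\begin{equation}\label{eq:movers}
\sum_{u\in Z^*}\kappa_u\lesssim D .
\end{equation}

\paragraph{Step 2: Zones.}
Let $\mathrm{cl}_u(y)$ be the point of $[L_u,U_u]$ nearest to $y$. The repair and extension steps ensure that
\[
|f_u(\tau_u)-\mathrm{cl}_u(f_u(t_u))|\leq2/P\leq\theta\kappa_u .
\]
Let $\tilde r_u^j$ be the least $r\geq0$ with $g_{u,j}(r)\geq\mathrm{cl}_u(g_{u,j}(t_u))-3\eta_j$. Accuracy gives $\tilde r^j_u\leq\tau_u$ and $f_u(\tau_u)-f_u(\tilde r_u^j)\leq6\eta_j$. Put $r_u^j=\max_{j'\leq j}\tilde r_u^{j'}$ and $r_u^{j^*+1}=\tau_u$. Then $r^0_u=0$, and
\begin{equation}\label{eq:mass}
o^W_u(\tau,\tau_u)-o^W_u(\tau,r_u^j)\leq8\eta_j .
\end{equation}

The intervals $(r_u^j,r_u^{j+1}]$ partition the entries that $u$ accepts under $\tau$. We call them the \emph{zones} of $u$, and we give a zone $z$ of level $j$ the weight $\omega(z)=40\eta_j$.

The zones of one class and one level form a window system. For $j<j^*$, its complexity is at most $\ell_{j+1}$. For $j=j^*$, it is determined by $\ell_{j^*}$ records together with the records $(u,\tau_u)$ of the members of $Z^*$ in the class. By \eqref{eq:ell} and \eqref{eq:movers}, in either case $\eta_j$ times the complexity is $\lesssim\theta D$.

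\paragraph{Step 3: Few zones are overloaded.}
Form a graph on the zones. Each pair $uw$ of $G(\tau)$ joins the zone of $u$ containing $w$ to the zone of $w$ containing $u$. For a set $X$ of zones, let $a_z(X)$ be the number of neighbours of $z$ in $X$.

Apply Lemma~\ref{lem:unif}(i) with test $X$ to each class and level, add the inequalities, and use \eqref{eq:mass}. For some $E\lesssim\theta D$ that does not depend on $X$,
\begin{equation}\label{eq:coarse}
\sum_z\min(a_z(X),4\omega(z))\leq\tfrac{32}{40}\,\omega(X)+O(\Lambda^6)|X|+E\leq\omega(X)+E .
\end{equation}
The last step holds because every weight is at least $\theta^{-2}$.

Call $z$ \emph{heavy} if its degree is at least $4\omega(z)$, and \emph{light} otherwise. We claim that the set $H$ of heavy zones satisfies $\omega(H)\leq7E$.

Start with $X=\varnothing$, and call $z$ \emph{saturated} when $a_z(X)\geq\omega(z)$. While some $z\notin X$ has at least $2\omega(z)$ unsaturated neighbours, add it to $X$. At the end, $\Psi=\sum_z\min(a_z(X),\omega(z))$ is at least $2\omega(X)$. By \eqref{eq:coarse}, $\omega(X)\leq E$ and $\Psi\leq2E$. So the set $Y$ of saturated zones has $\omega(Y)\leq2E$.

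A heavy zone $z\notin X\cup Y$ has more than $2\omega(z)$ saturated neighbours and fewer than $\omega(z)$ neighbours in $X$. It therefore has more than $\omega(z)$ neighbours in $Y\setminus X$. Each $y\in Y\setminus X$ has fewer than $2\omega(y)$ unsaturated neighbours. Hence $\omega(H\setminus(X\cup Y))\leq2\omega(Y)\leq4E$, which proves the claim.

If $u$ has a heavy zone, let $j(u)$ be the least level of such a zone, and put $\sigma_u=r_u^{j(u)}$ and $\eta(u)=\eta_{j(u)}$. Otherwise put $j(u)=j^*$, $\sigma_u=\tau_u$ and $\eta(u)=0$. All zones within $\sigma_u$ are light. Let $\chi_u=o_u(\tau,\sigma_u)-d_u(\sigma)$ count the pairs that $u$ loses because the other agent's cutoff was reduced. Then
\begin{equation}\label{eq:cut}
\sum_u\eta(u)\lesssim\theta D,\qquad\sum_u\chi_u\lesssim\theta D .
\end{equation}
The first bound follows from the claim. For the second, each pair counted joins a light zone to a zone of some agent $w$ beyond $\sigma_w$. By \eqref{eq:coarse} with $X=H$, at most $8E$ pairs join light zones to heavy ones. The light zones beyond $\sigma_w$ have total degree at most $320\eta(w)$.

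\paragraph{Step 4: Chaining.}
We show that every set $B$ of agents satisfies
\begin{equation}\label{eq:chain}
\Big|\sum_{u\in B}\big(d^W_u(\sigma)-d_u(\sigma)\big)\Big|\lesssim\theta\Big(D+\sum_{u\in B}\kappa_u\Big).
\end{equation}
Regard $B$ as the test $\{(u,(0,\sigma_u]):u\in B\}$. For an interval $J$ of $w$'s list, let $\mu_w(J)$ count the members of $B\cap J$ who accept $w$ under $\sigma$. Abbreviate $\mu_w((0,r])$ to $\mu_w(r)$. The sum in \eqref{eq:chain} equals $\sum_w\zeta_w\mu_w(\sigma_w)$.

For each class and level, choose $B_j\subseteq B$ with $|B_j|\leq2\Lambda|B|/\eta_j$ whose counts $\mu_{w,j}$ satisfy, for all $w$ and $J$,
\[
\mu_w(J)\leq320\eta_j\ \Longrightarrow\ \mu_{w,j}(J)\leq640\Lambda\ \Longrightarrow\ \mu_w(J)\leq1280\eta_j .
\]
A random subset of rate $\Lambda/\eta_j$ has these properties with positive probability, by the Chernoff and Markov bounds. For $w$ in the class, define
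\[
\pi_w^j=\begin{cases}t_w&\text{if }t_w>r_w^j\text{ and }\mu_{w,j}((r_w^j,t_w])\leq640\Lambda,\\ r_w^j&\text{otherwise.}\end{cases}
\]
These positions are determined by $\ell_j+|B_j|$ records.

If $j\leq j(w)$, then $r^j_w\leq\sigma_w$, and lightness gives $\mu_w((r_w^j,\sigma_w])\leq320\eta_j$. Consequently
\begin{equation}\label{eq:close}
|\mu_w(\pi_w^j)-\mu_w(\sigma_w)|\leq1280\eta_j\qquad(j\leq j(w)).
\end{equation}
Let $R$ consist of $Z^*$ and all agents with a heavy zone. For $w\notin R$, we have $\pi_w^j=\sigma_w=t_w$ at every level. By \eqref{eq:movers} and \eqref{eq:cut},
\begin{equation}\label{eq:R}
\sum_{w\in R}\theta\kappa_w\leq\sum_{w\in R}\eta_{j(w)}\lesssim\theta D .
\end{equation}

Now decompose
\[
\mu_w(\sigma_w)=\mu_w(\pi_w^0)+\sum_{j=1}^{j(w)}\big(\mu_w(\pi_w^j)-\mu_w(\pi_w^{j-1})\big)+\big(\mu_w(\sigma_w)-\mu_w(\pi_w^{j(w)})\big).
\]
We multiply by $\zeta_w$, sum over one class, and bound the three parts separately.

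\emph{The last part} vanishes outside $R$. It contributes $\lesssim\theta D$, by \eqref{eq:close} and \eqref{eq:R}.

\emph{The increment at level $j\geq1$} is the difference between the counts in the window systems $(\pi^{j-1}_w,\pi^j_w]$ and $(\pi^j_w,\pi^{j-1}_w]$. Each has complexity at most $\ell_j+|B_j|+|B_{j-1}|$, and its windows are empty outside $R$. Let $X$ consist of the agents $w$ in the class with $j(w)<j$. Then $\eta_j|X|\lesssim\theta D$ by \eqref{eq:cut}, and outside $X$ the counts are $O(\eta_j)$ by \eqref{eq:close}. Lemma~\ref{lem:unif}(ii) with $x=\theta\kappa/\eta_j$ bounds the contribution by
\[
\lesssim\ \sum_{w\in R}\theta\kappa_w+\theta D+\frac{\eta_j}{\theta\kappa}\big(|B|+\eta_j\ell_j\big)\ \lesssim\ \theta D+\frac{|B|}{\theta\delta},
\]
where we used \eqref{eq:ell} and \eqref{eq:R}.

\emph{The first part} has counts at most $1280C$, and its complexity is at most $|B_0|$. The counts sum to at most
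\[
\sum_{u\in B}d_u(\sigma)+1280\sum_{w\in R}C_w,
\]
and $d_u(\sigma)\leq320C_u$ by lightness. Lemma~\ref{lem:unif}(ii) with $x=\theta\delta$ and $X=\varnothing$ bounds the contribution by $\lesssim\theta\sum_{u\in B}\kappa_u+\theta D+|B|/(\theta\delta)$.

Finally, $|B|/(\theta\delta)\leq\theta^2\sum_{u\in B}\kappa_u$ by \eqref{eq:par}. Summing over classes and levels proves \eqref{eq:chain}.

\paragraph{Step 5: The new deficit.}
Apply \eqref{eq:chain} to the agents with $d^W_u(\sigma)-d_u(\sigma)>\kappa_u/4$, and then to those with $d^W_u(\sigma)-d_u(\sigma)<-\kappa_u/4$. For large $m$, this gives
\[
\sum_u\big(|d^W_u(\sigma)-d_u(\sigma)|-\kappa_u/4\big)^+\lesssim\theta D .
\]
By accuracy, $d^W_u(\tau)\in[L_u-\kappa_u/4,\ U_u+\kappa_u/4]$. By \eqref{eq:mass},
\[
0\leq d^W_u(\tau)-d^W_u(\sigma)\leq8\eta(u)+\chi_u/p.
\]
Together with \eqref{eq:cut}, these bounds yield
\begin{equation}\label{eq:sigma}
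\sum_u\mathrm{dist}\big(d_u(\sigma),[L_u-\kappa_u/2,\ U_u+\kappa_u/2]\big)\lesssim\theta D .
\end{equation}

The trimming step ensures that $d_u(t')\leq o_u(\tau,t'_u)\leq U_u+2\kappa_u$, so $t'$ is admissible for the next stage. If $t'_u<\tau_u$, then also $o_u(\tau,t'_u)\geq U_u+\kappa_u/2$. Hence, under $t'$, agent $u$ rejects at most $(d_u(\sigma)+\chi_u-U_u-\kappa_u/2)^+$ of its neighbours in $G(\sigma)$. By \eqref{eq:cut} and \eqref{eq:sigma}, $|G(\sigma)\setminus G(t')|\lesssim\theta D$.

Using \eqref{eq:sigma} once more, the new deficit is
\[
\sum_u(L_u-2\kappa_u-d_u(t'))^+\lesssim\theta D .
\]
This is at most $D/2$ when $m$ is a large enough constant, which proves Lemma~\ref{lem:half}.\qed

\subsection{Consequences}

A utility is \emph{additive} if it is a sum of nonnegative values, ordered consistently with the agent's list, over the agent's best $c_v$ acceptable partners.

\begin{corollary}\label{cor}
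There is an absolute constant $K$ such that the following hold for $\eps\in(0,1]$ and $\Gamma=(\eps^{-1}\log_22n)^K$.
\begin{enumerate}[label=(\roman*)]
\item If every reported capacity is at most $c$ or equal to $n-1$, then $\Gamma\sqrt c$ extra units per agent suffice for $\eps$-strategyproofness.
\item If every reported capacity is at least $\Gamma$, then some polynomial-time mechanism always outputs a matching that is stable for capacities $c'_u\in[(1-\eps)c_u,c_u]$, and is $\eps$-strategyproof for additive utilities.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), take $\alpha=c^{-1/2}$. Raising a capacity of $n-1$ has no effect.

For (ii), use Theorem~\ref{thm:upper} with error $\eps/2$ and $\alpha=\eps/4$, on the capacities $\tilde c_u=\lfloor(c_u-\beta)/(1+\alpha)\rfloor$. If $\Gamma\geq4(\beta+1)/\eps$, then $\tilde c_u\geq(1-\eps/2)c_u$. Restricting an additive utility to the best $\tilde c_v$ partners then lowers it by at most $\eps/2$, so the total gain is at most $\eps$.
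\end{proof}

\section{A Nearly Matching Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every $\eps\in[0,1)$ there is a constant $K$ with the following property. If $\beta\geq1$, $n\geq K\beta^9$ and $0\leq\alpha\leq1/(K\beta\log_2^22\beta)$, then no $(\alpha,\beta)$-near-feasible mechanism for {\sc sf} with $n$ agents is $\eps$-strategyproof. This holds even for agents who care only about receiving their first choice.
\end{theorem}

We build a market that, however capacities are modified, recovers which of two lists an agent submitted and rewards one of them.

\subsection{Gates}

Let $k\geq1$ be an integer. A \emph{gate of size $M$} is an agent of capacity $M$ whose list consists of at most $M$ \emph{inputs} followed by $M$ \emph{outputs}. Each output is either a gate that lists it as an input, or an agent whose capacity is at least the length of its own list. Unused outputs are private agents of the second kind.

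Consider a stable matching after all capacities have been weakly raised, those of gates by at most $k$. An output never refuses its gate. So if $x$ inputs are matched to the gate, its matched outputs are exactly the first $\min(M,M-x+e)$, for some $0\leq e\leq k$. We call this number the gate's \emph{value}, and we say that these outputs are \emph{on}.

\begin{lemma}[Averaging]\label{lem:avg}
Let $d=g^2$ for an integer $g$. Consider $d$ gates of size $d$ whose numbers of matched inputs have mean $\bar x$. One can attach $d$ further gates of size $d$ and partition their outputs into $d$ \emph{lines}, each with one output from every new gate, so that each line has $\bar x+O(g+k)$ outputs on.
\end{lemma}
\begin{proof}
New gate $y$ receives output $y$ of every given gate. Its number $\phi(y)$ of matched inputs is nonincreasing in $y$, and $\sum_y\phi(y)$ is the sum of the given gates' values. Thus $d-\phi(y)$ is monotone, has mean within $k$ of $\bar x$, and is within $k$ of the value of gate $y$.

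Put output $\ell$ of gate $y$ in line $\ell+gy$ modulo $d$. Fix a line, and split the new gates into $g$ groups of $g$ consecutive gates. Within a group, the outputs in the line have positions that form a full residue class modulo $g$ in $\{1,\dots,d\}$. The number that are on therefore differs from $\frac1d\sum_{y\text{ in the group}}(d-\phi(y))$ by at most $1+(\Delta+k)/g$, where $\Delta$ is the variation of $\phi$ in the group. These variations sum to at most $d$, so the total error is at most $2g+k$.
\end{proof}

\subsection{Recovering the Reports}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $k=\lceil2\beta\rceil$. Let $h$ be the least even integer above $K_1k\log_22k$, where $K_1$ is large in terms of $\eps$. Put $N=h^2$, $g=K_2h$ and $d=g^2$, where $K_2$ is a large absolute integer. There are $d^2$ \emph{columns}, split into $d$ batches of size $d$. Fix signs $H_{ij}\in\{\pm1\}$ for $1\leq i\leq N$ and all columns $j$.

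\emph{The reports.} There are agents $v_1,\dots,v_N$ of capacity $n-1$. Each column has $N$ \emph{entry gates} of size $N$, all with inputs $v_1,\dots,v_N$. Agent $v_i$ has two possible lists, indexed by $a_i\in\{\pm1\}$. Both begin with a gate $u_i$, defined below, and continue with the entry gates of those columns $j$ for which $a_iH_{ij}=1$. Each entry gate of column $j$ thus has $y_j=|\{i:a_iH_{ij}=1\}|$ matched inputs.

\emph{The columns.} For each $\ell\in\{1,\dots,h\}$, exactly $h$ of the entry gates of column $j$ send their output number $N/2-\ell+1$ to a gate $G_j$ of size $N$. Such an output is on if $y_j<N/2+\ell$, and off if $y_j\geq N/2+\ell+k$. So the value of $G_j$ is within $hk$ of $h\min(h,(y_j-N/2)^+)$.

Let $b_{ij}$ indicate that output $i$ of $G_j$ is on, and let
\[
b^*_{ij}=\mathbf 1\big[y_j\geq N/2+\lceil i/h\rceil\big].
\]
For each $j$, the vector $(b_{ij}-b^*_{ij})_i$ is plus or minus the indicator of an interval of length at most $hk$.

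\emph{The detectors.} For each $i$, each batch and each sign, a gate of size $d$ collects output $i$ of those $G_j$ in the batch for which $H_{ij}$ has that sign. Apply Lemma~\ref{lem:avg} to the $d$ collectors of each sign. Every resulting line has $x_i^\pm+O(g+k)$ outputs on, where
\[
x_i^\pm=\frac1d\sum_{j:H_{ij}=\pm1}b_{ij}.
\]
Let $u_i$ be a gate of size $2d$, and feed one negative line into it. For each $\ell\leq d$, feed positive line $\ell$ into a new gate of size $d$ whose output $\ell$ goes to $u_i$. Of these last outputs, $d-x_i^++O(g+k)$ are on. The two routes to $u_i$ have lengths of different parity, which is where the market fails to be bipartite.

The value of $u_i$ is now $d+z_i+O(g+k)$, where $z_i=\frac1d\sum_jH_{ij}b_{ij}$. Let output $d$ of $u_i$ be $v_i$. Since $k\leq g$, there is an absolute constant $K_3$, independent of $K_2$, such that
\begin{equation}\label{eq:detect}
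a_iz_i>K_3g\quad\Longrightarrow\quad\big(v_i\text{ is matched to }u_i\iff a_i=1\big).
\end{equation}

The construction has $O(N^4)$ agents, and we pad it to $n$ with agents whose lists are empty. All gates have size at most $2d=O_\eps(k^2\log^22k)$. For large $K$, an $(\alpha,\beta)$-near-feasible mechanism therefore raises their capacities by at most $2\alpha d+\beta\leq k$.

\emph{The signal.} Choose $H$ and $a$ uniformly and independently, and put $z_i^*=\frac1d\sum_jH_{ij}b^*_{ij}$. For fixed $i$, the terms $a_iH_{ij}b^*_{ij}$ are independent over $j$. Each has mean
\[
\tfrac12\Pr\big[\mathrm{Bin}(N-1,\tfrac12)=N/2+\lceil i/h\rceil-1\big]\geq\gamma/h
\]
for an absolute $\gamma>0$. Thus $a_iz^*_i$ has mean at least $\mu=\gamma d/h=\gamma K_2g$ and variance at most $1$. Choose $K_2$ so that $\mu/4>K_3g$.

\emph{The noise.} Whatever the mechanism does, $d\sum_i|z_i-z_i^*|$ is at most the maximum of
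\[
\sum_j\pm\sum_{i\in J_j}\xi_iH_{ij}
\]
over all $\xi\in\{\pm1\}^N$ and all choices of one signed interval $J_j$ of length at most $hk$ per column. There are at most $(4N^2)^{d^2}$ such sums, and each has at most $d^2hk$ independent random signs. By the standard sub-Gaussian maximal inequality, the expected maximum is at most $d^2\sqrt{2hk\ln(4N^2)}$. For a uniformly random $i$, it follows that
\[
\E|z_i-z_i^*|\leq\frac{\mu}{\gamma}\sqrt{\frac{2k\ln(4N^2)}{h}} .
\]
Chebyshev's and Markov's inequalities now give
\[
\Pr[a_iz_i\leq\mu/4]\leq\frac4{\mu^2}+\frac4\gamma\sqrt{\frac{2k\ln(4N^2)}h}<\frac{1-\eps}2
\]
when $K_1$ is large enough.

By \eqref{eq:detect} and averaging, there are $H$, $i$ and $(a_{i'})_{i'\neq i}$ for which the report $a_i=1$ makes a match between $v_i$ and $u_i$ more likely than the report $a_i=-1$ does, by more than $\eps$. Let $a_i=-1$ give $v_i$'s true list, and let its utility be the indicator of receiving its first choice $u_i$. Then $v_i$ gains more than $\eps$ by lying.
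\end{proof}

Every capacity in this construction is $O_\eps(k^2\log^22k)$ or $n-1$. So the exponent $1/2$ in Corollary~\ref{cor}(i) is also optimal.

\section{Comparison with Bipartite Markets}\label{sec:bip}

Suppose now that the agents form two known sides $A_1$ and $A_2$, and that each agent may list only members of the other side. The trade-off then disappears.

\begin{prop}\label{prop:bip}
In a bipartite market, draw $x$ uniformly from $\{0,\dots,k\}$. Add $k-x$ to every capacity in $A_1$ and $x$ to every capacity in $A_2$, and output any stable matching. This mechanism is $1/(k+1)$-strategyproof.
\end{prop}
\begin{proof}
By symmetry, let $v\in A_1$. Let $M=G(t)$ be an outcome for the true report and the draw $x+1$. Let $M'=G(t')$ be an outcome for a false report and the draw $x$. Put
\[
X=\{w\in A_2:t_w<t'_w\},\qquad Y=\{u\in A_1\setminus\{v\}:t'_u<t_u\}.
\]
Ignore pairs containing $v$, and let $\Delta_u$ be $u$'s degree in $M$ minus its degree in $M'$. A pair of $M\setminus M'$ with an end in $X$ has its other end in $Y$. A pair of $M'\setminus M$ with an end in $Y$ has its other end in $X$. Members of $Y$ are full in $M'$, where their capacities are larger. Hence
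\[
\sum_{w\in X}\Delta_w\leq\sum_{u\in Y}\Delta_u\leq0 .
\]
Each $w\in X$ is full in $M$, so $\Delta_w\geq1-\mathbf 1[v\in M(w)]+\mathbf 1[v\in M'(w)]\geq0$. Therefore no member of $M'(v)$ lies in $X$, and all of them accept $v$ under $t$.

Since $v$ receives its best $c_v$ offers in $M$, we have $\varphi(M'(v))\leq\varphi(M(v))$. Sum this over $x=0,\dots,k-1$. Only the false report at $x=k$ remains uncompared, and that draw has probability $1/(k+1)$.
\end{proof}

\begin{prop}\label{prop:exact}
Fix $\alpha,\beta\geq0$ and put $k=\lfloor\alpha+\beta\rfloor$. If an $(\alpha,\beta)$-near-feasible mechanism is $\eps$-strategyproof on bipartite markets of all sizes, then $\eps\geq1/(k+1)$.
\end{prop}
\begin{proof}
Let $u$ have capacity $k+1$, and let $r$ be the largest modified capacity allowed for $u$. Its list is $y_1,\dots,y_r,v_1,\dots,v_{k+1}$. Each $y_i$ has capacity $1$ and lists $k+1$ private \emph{helpers}, followed by $u$. Each helper has capacity $1$ and lists all the $v_j$, followed by its $y_i$. Each $v_j$ has capacity $n-1$. Its \emph{short} list contains only $u$, and its \emph{long} list contains $u$ followed by all helpers.

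If all lists are long, the helpers are filled by the $v_j$, so $u$ is filled by the $y_i$. If all lists are short, the $y_i$ are filled by helpers, so $u$ is matched to every $v_j$. On any profile, the $v_j$ matched to $u$ form an initial segment.

Let $q_j$ be the probability that $v_j$ is matched to $u$ when exactly the first $j$ lists are short, and put $q_0=0$. When only the first $j-1$ lists are short, $v_j$ is matched to $u$ with probability at most $q_{j-1}$. Since $u$ is the first choice of $v_j$, we get $q_j\leq q_{j-1}+\eps$. As $q_{k+1}=1$, the claim follows.
\end{proof}

\section{Conclusion and Future Directions}\label{sec:conc}

Capacity modifications can make truthful reporting approximately optimal for all agents in every {\sc sf} instance. Table~\ref{tab} compares the cost of doing so with the cost of ensuring that a stable matching exists.

\begin{table}[htb]
\centering
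\caption{Extra capacity $\alpha c_u+\beta$ needed in the worst case, for fixed $\eps\in(0,1)$. Lower bounds assume incomplete lists and sufficiently many agents.}\label{tab}
\begin{tabular}{lll}
\toprule
 & Bipartite & General {\sc sf}\\
\midrule
Stability & $\alpha=\beta=0$ & $\alpha=0$, $\beta=1$ \cite{G,GM}\\
Stability and $\eps$-strategyproofness & $\alpha=0$, $\beta=\lceil1/\eps\rceil-1$ & $\alpha\beta=(\log n)^{\pm O(1)}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Limitations}

Our incentive guarantee is approximate and holds in expectation. Proposition~\ref{prop:exact} rules out $\eps=0$ for any fixed $\alpha$ and $\beta$. Our utilities assign neither value nor cost to excess partners, although Corollary~\ref{cor}(ii) avoids such partners when capacities are large and utilities are additive. We have not optimised the exponent in Theorem~\ref{thm:upper}, and the bound is of asymptotic interest only.

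\subsection{Future Research Directions}

It remains open whether the dependence on $n$ in Theorem~\ref{thm:upper} can be removed. A gap also remains when \emph{all} capacities are at most $c$. The agents $v_i$ in Section~\ref{sec:lower} need only capacity $O(N^3)$, so the construction shows that $\Omega(c^{1/6}/\log c)$ extra units are necessary in this case, while our upper bound is $\sqrt c\,\mathrm{polylog}(n)$. Finally, it would be interesting to know whether a similar guarantee is possible in markets with couples, where the counting argument of Step~1 fails.

\end{document}
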